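# Shared Bits Required for Near-MMSE MIMO Relaying in Large Rayleigh Networks With a Scalar-Gain Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel non-regenerative multiple-input multiple-output (MIMO) relays can minimize the mean square error (MSE) using their own channels and one shared vector of $N^2$ complex numbers, where $N$ is the number of streams. This paper determines how many bits they have to share. We consider $M$ relays with $L$ antennas each, independent Rayleigh fading, a fixed total relay power, and an $N$-antenna destination that applies only a complex scalar gain. A controller that knows all channels broadcasts one message, and the MSE must be within a factor $1+\epsilon$ of its minimum with a prescribed probability. For fixed $N\ge2$ and $L$, fixed sufficiently small $\epsilon$, and large $M$ and signal-to-noise ratio $\rho$, the shortest message has
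$$(N^2-1)\log_2\rho-\min\{L^2,N^2-1\}\,\log_2\max\{1,\rho/M\}+O\!\left(1+M^{-1}\log_2\rho\right)$$
bits. The lower bound allows arbitrary measurable rules for choosing the relaying matrices. It shows that quantizing the known vector is optimal to within $O(1)$ bits when $\rho\le M$. For higher $\rho$, the formula is attained by rounding the relay contributions to a lattice. In particular, if $L\ge N$, then $(N^2-1)\log_2M+O(1)$ bits suffice however large $\rho$ becomes.

**Index Terms**—Anti-concentration, limited feedback, local channel knowledge, MIMO, MMSE, non-regenerative, relay.

## I. INTRODUCTION

Parallel MIMO relays provide a distributed array gain when their signals add coherently at the destination. Matched filtering and zero-forcing obtain this gain from local channel state information (CSI) [2], [3]. The minimum-MSE (MMSE) design goes further: each relay helps to cancel the crosstalk created by the others, so its matrix depends on every channel in the network.

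Zhao and Champagne [1] showed that this dependence is very limited. Under a sum power constraint, and up to a common gain, each optimal relaying matrix is a closed-form function of the local channels and of one vector with $N^2$ complex entries. They proposed that a fusion center broadcast this vector. They did not study its required precision, or whether a different message could be shorter.

Related questions have been examined in other models. Jindal [5] showed that feedback for zero-forcing in the MIMO broadcast channel must grow with the logarithm of the signal-to-noise ratio (SNR). Quantized feedback has been studied for single-stream relay beamforming [6], and codebooks have been designed for a single MIMO relay [7]. Team MMSE precoding [4] optimizes local rules for a prescribed pattern of shared information. In economics, Mount and Reiter [8] bounded the dimension of the messages needed for decentralized allocation, under regularity assumptions. To our knowledge, no lower bound on the number of shared bits is available for the design in [1].

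In this paper, we give matching bounds for large Rayleigh networks with a fixed total relay power, a scalar gain at the destination, and a small allowed loss in MSE. The upper bound uses the closure of a lattice under addition, an idea that underlies [9], [10]. The lower bound combines Esseen's concentration inequality [11] with an entropy inequality for sums of low-rank matrices. The proof of the latter draws on entropy growth under convolution [12], [13] and on a change of variables familiar from radial projections [14].

Three conclusions follow for this model. Firstly, as long as the SNR does not exceed the number of relays, no message improves on the quantized vector of [1] by more than a constant number of bits. Secondly, beyond that point, the cost of doubling the SNR falls from $N^2-1$ bits to $\max\{N^2-1-L^2,0\}$ bits, up to $O(1/M)$. Lastly, the message cannot be bounded independently of both the SNR and the network size, even when every relay is able to invert its own channels.

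Section II states the model and the main theorem. Section III describes near-optimal designs. The feedback schemes are constructed in Section IV, and the lower bound is proved in Section V. Section VI discusses the scope of the result, and Section VII concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. The space of traceless complex $N\times N$ matrices is $\mathcal T$, and $\Pi$ is the orthogonal projection onto it. Logarithms have base 2. Differential entropy, mutual information and relative entropy are denoted by $h$, $I$ and $D$. We write $D(\omega\|\mu\mid Y)$ for the average relative entropy between the law of $\omega$ given $Y$ and the law $\mu$. Positive constants $c,C$ may change from line to line and never depend on $M$ or $\rho$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The source and the destination have $N\ge2$ antennas, and each of the $M$ relays has $L$ antennas. Relay $k$ has backward channel $H_k\in\mathbb C^{L\times N}$ and forward channel $G_k\in\mathbb C^{N\times L}$. All channel entries are independent $\mathcal{CN}(0,1)$ variables. The pair $\omega_k=(G_k,H_k)$ has law $\mu=\mu_G\times\mu_H$.

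With relaying matrices $F_k\in\mathbb C^{L\times L}$, the destination receives
$$y=\sum_{k=1}^M G_kF_k(H_ks+w_k)+z .$$
The source vector $s$ has covariance $\mathbf I$, and each noise vector has covariance $\rho^{-1}\mathbf I$. These vectors are independent and have zero mean. The power constraint is
$$\sum_k\big(\|F_kH_k\|^2+\rho^{-1}\|F_k\|^2\big)\le P. \tag{1}$$
The destination estimates $s$ by $\beta y$, where $\beta\in\mathbb C$ is chosen optimally for the channels and matrices in use. Writing $X_k=\beta F_k$ and $T=\sum_kG_kX_kH_k$, we have
$$\mathrm{MSE}=\|T-\mathbf I\|^2+\rho^{-1}\Big(\sum_k\|G_kX_k\|^2+N|\beta|^2\Big). \tag{2}$$
Let $\mathrm{MSE}^\star$ be the minimum of (2) under (1). This is the problem solved in [1, Theorem 7], with unit weights and a scaled identity as the equalizer.

### B. Problem Formulation

In a *$B$-bit scheme*, a controller maps $(\omega_1,\dots,\omega_M)$ to a message $m$ with at most $2^B$ possible values. Relay $k$ then uses $F_k=\varphi_k(m,\omega_k)$. All these maps are measurable and may depend on $M$ and $\rho$.

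The scheme *succeeds* if (1) holds and $\mathrm{MSE}\le(1+\epsilon)\mathrm{MSE}^\star$. Let $B^\star$ be the least $B$ for which some scheme succeeds with probability at least $p$. Define
$$n=N^2-1,\qquad r=\min\{L^2,n\},\qquad B_0=(n-r)\log\rho+r\log\min\{\rho,M\}.$$

**Theorem 1:** Fix $N\ge2$, $L\ge1$ and $P>0$. There is $\epsilon_0\in(0,1]$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and $p\in(0,1)$, there is $C$ such that, for all $M,\rho\ge C$,
$$B_0-C-C\,\frac{\log\rho}{M}\ \le\ B^\star\ \le\ B_0+C. \tag{3}$$
If $L\ge N$, the term $C(\log\rho)/M$ can be omitted.

For example, four streams and four antennas per relay require $15\log\min\{\rho,M\}+O(1)$ bits. With three antennas per relay, $B_0=6\log\rho+9\log\min\{\rho,M\}$.

## III. THE STRUCTURE OF NEAR-OPTIMAL DESIGNS

We first identify a local rule to which every near-optimal design must be close. Put $\vartheta=N/P$. For $\omega=(G,H)$, define the seminorm
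$$\|X\|_\omega^2=\|GX\|^2+\vartheta\|XH\|^2,$$
with real inner product $\langle\cdot,\cdot\rangle_\omega$. Both $\|GXH\|$ and $|\operatorname{tr}(GXH)|$ are at most $\|H\|\|X\|_\omega$. Consequently, the equation
$$G^HGF+\vartheta FHH^H=G^HH^H \tag{4}$$
is consistent. Let $F^\circ(\omega)$ be its minimum-norm solution, and let $A^\circ=GF^\circ H$. Then
$$\langle F^\circ,X\rangle_\omega=\operatorname{Re}\operatorname{tr}(GXH),\qquad \operatorname{tr}A^\circ=\|F^\circ\|_\omega^2\le\|H\|^2,\qquad \|A^\circ\|\le\|H\|^2. \tag{5}$$
The map $F^\circ$ is continuous on full-rank pairs. For unitary $U$, replacing $(G,H)$ by $(UG,HU^H)$ leaves $F^\circ$ unchanged and replaces $A^\circ$ by $UA^\circ U^H$. Set
$$\gamma=\mathbb E\operatorname{tr}A^\circ\in(0,\infty),\qquad a=\frac{N}{M\gamma},\qquad \Delta=\frac{N^2}{\gamma M\rho}.$$

**Proposition 2:** Let $\epsilon>0$. Suppose that $\sum_k\operatorname{tr}A_k^\circ\le(1+\epsilon)M\gamma$ and $2a/\rho\le\epsilon$. Every design satisfying (1) obeys
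$$\mathrm{MSE}\ge(1-2\epsilon)\Delta+\tfrac12\|T-\mathbf I\|^2+\rho^{-1}\sum_k\|X_k-aF_k^\circ\|_{\omega_k}^2. \tag{6}$$

*Proof:* By (1) and (2), $\mathrm{MSE}\ge\|T-\mathbf I\|^2+\rho^{-1}\sum_k\|X_k\|_{\omega_k}^2$. By (5),
$$\begin{aligned}\sum_k\big(\|X_k\|_{\omega_k}^2-\|X_k-aF_k^\circ\|_{\omega_k}^2\big)&=2a\operatorname{Re}\operatorname{tr}T-a^2\sum_k\operatorname{tr}A_k^\circ\\&\ge(1-\epsilon)\rho\Delta-2a\sqrt N\,\|T-\mathbf I\|.\end{aligned}$$
Finally, $2a\sqrt N\|T-\mathbf I\|/\rho\le\frac12\|T-\mathbf I\|^2+(2a/\rho)\Delta$. ∎

In particular, $\mathrm{MSE}^\star\ge(1-2\epsilon)\Delta$ with probability tending to one as $M\to\infty$, uniformly in $\rho\ge1$. The next proposition shows that the rule $F^\circ$ creates random crosstalk in every direction of $\mathcal T$.

**Proposition 3:**
1) For every nonzero $Z\in\mathcal T$, the variable $\langle Z,A^\circ\rangle$ has positive variance.
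2) If $L<N$, then $F^\circ$ is almost surely invertible.

*Proof:* See Appendix A. ∎

## IV. FEEDBACK SCHEMES

### A. Quantizing the Closed-Form Solution

For $E\in\mathbb C^{N\times N}$, let $\mathcal F_k(E)$ be the solution of
$$G_k^HG_kF+\vartheta F(H_kH_k^H+\rho^{-1}\mathbf I)=G_k^HEH_k^H .$$
Define $\mathcal K_kE=G_k\mathcal F_k(E)H_k$ and $\mathcal K=\sum_k\mathcal K_k$. In this notation, the optimum of [1, Corollary 5 and Theorem 7] is
$$X_k=\mathcal F_k(E^\star),\qquad E^\star=(\mathcal K+\rho^{-1})^{-1}\mathbf I,$$
used at full power. The vector broadcast in [1] is $\operatorname{vec}(E^\star)/\rho$.

**Proposition 4:** For any $\epsilon>0$ and $p<1$, and all sufficiently large $M$ and $\rho$, quantizing $E^\star$ up to scale, together with a common gain, gives a scheme with $n\log\rho+O(1)$ bits and success probability at least $p$.

*Proof:* The operator $\mathcal K_k$ is Hermitian, and
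$$\langle E,\mathcal K_kE\rangle=\max_X\big\{2\langle E,G_kXH_k\rangle-\|X\|_{\omega_k}^2-\vartheta\|X\|^2/\rho\big\}.$$
It is therefore positive semidefinite, nondecreasing in $\rho$, and bounded by $\|H_k\|^2$. Its mean is positive definite already at $\rho=1$. By unitary symmetry, this mean maps $\mathbf I$ to some $\lambda\mathbf I$.

The law of large numbers, Chebyshev's inequality and Proposition 2 show that, with probability at least $p$,
$$cM\preceq\mathcal K\preceq CM,\quad \|\mathcal K\mathbf I-M\lambda\mathbf I\|\le C\sqrt M,\quad \sum_k\|G_k\|^2\le CM,\quad \mathrm{MSE}^\star\ge\Delta/2 .$$
Then $(M\lambda+\rho^{-1})E^\star=\mathbf I+O(M^{-1/2})$. Hence $E^\star=\alpha(\mathbf I+Z)$ with $|\alpha|\le C/M$, $Z\in\mathcal T$ and $\|Z\|\le C/\sqrt M$.

Send $\hat Z$ with $\|\hat Z-Z\|\le\eta/\sqrt{M\rho}$, where $\eta$ is a small constant. This takes $n\log\rho+O(1)$ bits. Put $\hat E=\mathbf I+\hat Z$. At full power, the choice $X_k=\alpha\mathcal F_k(\hat E)$ has excess MSE
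$$|\alpha|^2\big(\|\mathcal K(\hat Z-Z)\|^2+\rho^{-1}\langle\hat Z-Z,\mathcal K(\hat Z-Z)\rangle\big)\le C\eta^2\Delta .$$
The total power of the matrices $\mathcal F_k(\hat E)$ lies between $\|\mathcal K\hat E\|^2/\sum_k\|G_k\|^2\ge cM$ and $\langle\hat E,\mathcal K\hat E\rangle/\vartheta\le CM$. Thus $O(1)$ further bits specify a common gain that brings the power into $[P/(1+\eta),P]$. This increases the MSE by a factor of at most $1+\eta$. ∎

### B. Lattice Rounding

Each relay can set $r$ complex coordinates of its contribution to any desired values. If all relays choose lattice points, these coordinates of the total crosstalk also form a lattice point. That point can be described *exactly* with about $r\log M$ bits.

**Proposition 5:** For any $\epsilon>0$ and $p<1$, and all sufficiently large $M$ and $\rho$, there is a scheme with $B_0+O(1)$ bits that satisfies (1) and $\mathrm{MSE}\le(1+\epsilon)\Delta$ with probability at least $p$.

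*Proof:* We proceed in five steps. Let $\eta>0$ be a small constant.

*1) Coordinates.* Fix a full-rank pair $(G_0,H_0)$ and let $\mathcal V=\{\Pi(G_0XH_0):X\in\mathbb C^{L\times L}\}$. If $L\ge N$, then $\mathcal V=\mathcal T$. If $L<N$, no matrix $G_0XH_0$ is a nonzero multiple of $\mathbf I$. In both cases, $\dim_{\mathbb C}\mathcal V=r$. Let $\mathcal W$ be the orthogonal complement of $\mathcal V$ in $\mathcal T$, and let $\Pi_{\mathcal V},\Pi_{\mathcal W}$ be the corresponding projections.

Let $\mathcal O$ be the set of full-rank pairs for which $X\mapsto\Pi_{\mathcal V}(GXH)$ is onto $\mathcal V$. It is open. It has full measure, because some minor of this map is a nonzero polynomial in the channels. For $\omega\in\mathcal O$, let $\mathcal R_\omega$ be the pseudo-inverse of the map, and put
$$\mathcal B_\omega(v)=\Pi_{\mathcal W}\big(G\,\mathcal R_\omega(v)H\big),\qquad v\in\mathcal V .$$
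Both $\mathcal R_\omega$ and $\mathcal B_\omega$ are continuous on $\mathcal O$.

The differences $\mathcal B_\omega(v)-\mathcal B_{\omega'}(v)$ span $\mathcal W$. Otherwise $L<N$, and there are $W_0\in\mathcal W\setminus\{0\}$ and $V_0\in\mathcal V$ with $\langle W_0,\mathcal B_\omega(v)\rangle=\langle V_0,v\rangle$ for all $\omega$ and $v$. Since $\mathcal R_\omega$ is then bijective, $W_0-V_0$ is orthogonal to every $GXH$ with $\omega\in\mathcal O$. These matrices span $\mathbb C^{N\times N}$, which is a contradiction.

*2) Default rule.* Choose a compact set $\mathcal G\subset\mathcal O$ that is invariant under $(G,H)\mapsto(UG,HU^H)$ for all signed permutation matrices $U$. This group is finite, so $\mu(\mathcal G)$ can be arbitrarily close to one.

Fix a cubic lattice in $\mathcal V$. Let $\lfloor v\rceil$ denote unbiased random rounding of each real coordinate, with an independent dither at each relay. Define
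$$F^\flat=F^\circ+\mathcal R_\omega\big(\lfloor\Pi_{\mathcal V}A^\circ\rceil-\Pi_{\mathcal V}A^\circ\big)\quad\text{for }\omega\in\mathcal G,$$
and $F^\flat=0$ otherwise. Taking $\mathcal G$ large and then the lattice fine ensures $\mathbb E\|F^\flat-F^\circ\|_\omega^2\le\eta^2$.

The matrix $\mathbb E[GF^\flat H]=\mathbb E[A^\circ1_{\mathcal G}]$ commutes with all signed permutations, so it is a multiple of $\mathbf I$. Therefore
$$S=\sum_k\Pi(G_kF_k^\flat H_k)$$
is a sum of independent bounded terms with zero mean. With probability as close to one as desired, $\|S\|\le C\sqrt M$. By construction, $\Pi_{\mathcal V}S$ is a lattice point.

*3) Correcting teams.* By Step 1, choose $v_i\in\mathcal V$ and reference pairs $\bar\omega_i,\bar\omega_i'\in\mathcal O$, for $1\le i\le n-r$, such that the vectors $\mathcal B_{\bar\omega_i}(v_i)-\mathcal B_{\bar\omega_i'}(v_i)$ form a basis of $\mathcal W$. Group the relays into teams, each consisting of one leader and $n-r$ couples.

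On receiving a command $(v,t)\in\mathcal V\times\mathbb C^{n-r}$, the leader adds $\mathcal R_\omega(v)$ to its matrix. The two members of couple $i$ add $t_i\mathcal R_\omega(v_i)$ and $-t_i\mathcal R_\omega(v_i)$, respectively. Each relay uses its own $\omega$. The resulting change in $S$ is a linear function $\mathcal M(v,t)$ whose $\mathcal V$-component is exactly $v$.

If the couples have the reference channels and the leader has $(G_0,H_0)$, this map is an invertible map $\mathcal M_0$. Call a team *usable* if its channels lie in a fixed small compact neighborhood of that configuration. Choose the neighborhood so that $\mathcal M-\mathcal M_0$ has operator norm at most half the least singular value of $\mathcal M_0$. Every average of usable maps then has a uniformly bounded inverse.

A team is usable with positive probability. Hence, for any constant $J$, a sufficiently large constant number of teams contains $J$ usable ones, with probability as close to one as desired.

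*4) Message.* The controller names $J$ usable teams, at a cost of $O(1)$ bits. Let $\bar{\mathcal M}$ be the average of their maps. The controller solves $\bar{\mathcal M}(v,t)=-S$. Then $v=-\Pi_{\mathcal V}S$ is a lattice point, and $\|(v,t)\|\le C\sqrt M$ with $C$ independent of $J$.

It sends $t$ with error at most $c\sqrt{\eta M/\rho}$, using $(n-r)\log\rho+O(1)$ bits. If $\rho>M$, it sends $v$ exactly, using $r\log M+O(1)$ bits. Otherwise it quantizes $v$ in the same way as $t$. The total is $B_0+O(1)$ bits.

Each named team executes $1/J$ times the received command. Let $\tilde F_k$ be the resulting matrices, and let $\tilde T=\sum_kG_k\tilde F_kH_k$. Then $\|\Pi\tilde T\|^2\le\eta M/\rho$. The squared seminorms of the corrections sum to at most $CM/J$, and we choose $J$ to make this at most $\eta^2M$.

*5) Performance.* Put $\gamma_1=\mathbb E\|GF^\circ\|^2$ and $\gamma_2=\mathbb E\|F^\circ H\|^2$, so that $\gamma=\gamma_1+\vartheta\gamma_2$. Outside a further event of vanishing probability, $\sum_k\|\tilde F_k-F_k^\circ\|_{\omega_k}^2\le9\eta^2M$. Moreover, $\sum_k\|\tilde F_k\|^2=O(M)$. For large $M$ and $\rho$, the law of large numbers, (5) and the Cauchy–Schwarz inequality give
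$$|\operatorname{tr}\tilde T|\ge M(\gamma-C'\eta),\qquad \sum_k\|G_k\tilde F_k\|^2\le M(\gamma_1+C'\eta),$$
$$\sum_k\big(\|\tilde F_kH_k\|^2+\rho^{-1}\|\tilde F_k\|^2\big)\le M(\gamma_2+C'\eta),$$
where $C'$ does not depend on $\eta$.

The relays use $F_k=\tau\tilde F_k$ with $\tau^2=P/(M(\gamma_2+C'\eta))$, which satisfies (1). Taking $\beta=N/(\tau\operatorname{tr}\tilde T)$ yields
$$\mathrm{MSE}\le\frac{N^2}{|\operatorname{tr}\tilde T|^2}\Big(\|\Pi\tilde T\|^2+\frac1\rho\sum_k\|G_k\tilde F_k\|^2+\frac{N}{\rho\tau^2}\Big)\le(1+O(\eta))\Delta .$$
The exceptional events can be given total probability at most $1-p$. Since this holds on average over the dithers, it holds for some fixed choice of them. ∎

Propositions 2 and 5, applied with a smaller $\epsilon$ and a larger $p$, prove the upper bound in (3).

## V. THE LOWER BOUND

Once the message is fixed, the relays act independently. We bound the probability that their crosstalk nevertheless cancels. In this section, $M$ and $\rho$ are large, and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is sufficiently small in terms of $N,L,P$. Put
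$$\delta^2=M/\rho .$$

### A. Reduction to Independent Relays

If $L<N$, use Proposition 3 to fix a compact set $\mathcal C$ of full-rank pairs, with $\mu(\mathcal C)>0.99$, on which $F^\circ$ is invertible. If $L\ge N$, let $\mathcal C$ contain all pairs.

Consider a $B$-bit scheme with success probability at least $p$. By Proposition 5 and the law of large numbers, the following hold together with probability at least $p/2$:

- the scheme succeeds, and $\mathrm{MSE}^\star\le(1+\epsilon)\Delta$;
- $\sum_k\operatorname{tr}A_k^\circ\le(1+\epsilon)M\gamma$ and $\sum_k\|G_k\|^2\le2MNL$;
- at least $0.98M$ of the pairs $\omega_k$ lie in $\mathcal C$.

On this event, $\mathrm{MSE}\le(1+3\epsilon)\Delta$, and (6) gives
$$\sum_k\|X_k/a-F_k^\circ\|_{\omega_k}^2\le5\epsilon\gamma M,\qquad \|\Pi T/a\|^2\le10\epsilon\gamma\delta^2. \tag{7}$$
Also, $N|\beta|^2/\rho\le4\Delta$ by (2), while $1\le\|T\|^2\le2MNLP|\beta|^2$ by (1). Thus $\sqrt M\beta$ lies in a fixed annulus. There is consequently a set of $O(1)$ numbers $\beta_0$, one of which satisfies $|\beta_0/\beta-1|\le\sqrt\epsilon$.

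Choose the pair $(m,\beta_0)$ that is most probable on this event, and define
$$\tilde F_k=\frac{\beta_0}{a}\varphi_k(m,\omega_k),\qquad A_k=\Pi(G_k\tilde F_kH_k),\qquad d_k=\|\tilde F_k-F_k^\circ\|_{\omega_k}^2 .$$
These are functions of $\omega_k$ alone. Let $S_j=\sum_{k\le j}A_k$, and let $\mathcal E$ be the event that
$$\sum_kd_k\le35\epsilon\gamma M,\qquad \|S_M\|\le\delta,\qquad \#\{k:\omega_k\in\mathcal C\}\ge0.98M .$$
For $40\epsilon\gamma\le1$, (7) and the triangle inequality show that
$$\Pr(\mathcal E)\ge2^{-b},\qquad b=B+C. \tag{8}$$

### B. Cancellation at the Unit Scale

Let $\mathcal E_j$ be the event $\sum_{k\le j}d_k\le35\epsilon\gamma M$. It contains $\mathcal E$.

**Proposition 6:** For $j\ge M/2$ and every $x\in\mathcal T$,
$$\Pr\{\mathcal E_j\text{ and }\|S_j-x\|\le1\}\le CM^{-n}.$$

*Proof:* Put $y_k=\min\{1,d_k\}$. Since $\mathbb E\,2^{-y_k}\le2^{-\mathbb Ey_k/2}$, independence gives
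$$\log\Pr(\mathcal E_j)\le35\epsilon\gamma M-\tfrac12\sum_{k\le j}\mathbb Ey_k .$$
If $\sum_{k\le j}\mathbb Ey_k>(70\gamma+2)\epsilon M$, then $\Pr(\mathcal E_j)\le2^{-\epsilon M}$ and we are done. Otherwise, at least $M/4$ indices $k\le j$ satisfy $\mathbb Ey_k\le4(70\gamma+2)\epsilon$. Consider one of them, and let primes denote independent copies.

By Proposition 3, the variance of $\langle Z,A^\circ\rangle$ is bounded below on the unit sphere of $\mathcal T$. Its fourth moment is bounded by (5). The Paley–Zygmund and Markov inequalities therefore give $c_1\in(0,1)$, independent of $\epsilon$, such that
$$\Pr\big\{c_1\le|\langle Z,A^\circ-A^{\circ\prime}\rangle|\le1/c_1\big\}\ge c_1\qquad\text{for all unit }Z\in\mathcal T .$$
We have $\|A_k-\Pi A_k^\circ\|^2\le\|H_k\|^2d_k$. For small $\epsilon_0$, this distance exceeds $c_1/4$ with probability at most $c_1/4$. Hence, for unit $Z$, the quantity $|\langle Z,A_k-A_k'\rangle|$ lies in $[c_1/2,2/c_1]$ with probability at least $c_1/2$. It follows that
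$$1-|\mathbb Ee^{i\langle Z,A_k\rangle}|^2=\mathbb E\big[1-\cos\langle Z,A_k-A_k'\rangle\big]\ge c\|Z\|^2\qquad\text{for }\|Z\|\le c_1/2 .$$

Esseen's inequality [11] states that any random vector $S$ in $\mathbb R^d$ satisfies, for each $z_0>0$,
$$\sup_x\Pr\{\|S-x\|\le1\}\le C(d,z_0)\int_{\|Z\|\le z_0}|\mathbb Ee^{i\langle Z,S\rangle}|\,dZ .$$
Take $S=S_j$, $d=2n$ and $z_0=c_1/2$. The integrand is at most $e^{-cM\|Z\|^2}$, so the integral is at most $CM^{-n}$. ∎

A ball of radius $\delta$ in $\mathcal T$ is covered by $C\max\{1,\delta\}^{2n}$ unit balls. Combining (8) with Proposition 6 for $j=M$ gives
$$B\ge n\log\min\{\rho,M\}-C .$$
This proves Theorem 1 when $\rho\le M$ or $L\ge N$.

### C. Cancellation at Finer Scales

It remains to treat $L<N$ and $\delta<1$. The relay rules may now have arbitrary fine structure, of which the lattice in Section IV-B is one example. The next proposition shows that no such structure saves more than $L^2$ complex dimensions. Let $W$ be a standard complex Gaussian element of $\mathcal T$, independent of the other variables.

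**Proposition 7:** Let $L<N$, $0<\delta\le1$ and $K\ge1$. Let $S\in\mathcal T$ and $\omega=(G,H)$ have any joint law with $\mathbb E\|S\|^2<\infty$. Let $F$ be a function of $\omega$, and suppose that almost surely
$$\|G\|,\ \|H\|,\ \|F\|,\ \|F^{-1}\|\le K. \tag{9}$$
Put $Y=S+\delta W$ and $Y'=Y+\Pi(GFH)$. If both $D(\omega\|\mu\mid Y)$ and $D(\omega\|\mu\mid Y')$ are at most $\kappa$, then
$$h(S+W)-h(S+\delta W)\le L^2\log\delta^{-2}+C(1+\kappa),$$
where $C$ depends only on $N,L,K$.

*Proof:* See Appendix B. ∎

Here and in Appendix B, we use the following consequence of Jensen's inequality. For probability laws $\nu,\nu_0$ and any $f\ge0$,
$$\mathbb E_\nu\log f\le D(\nu\|\nu_0)+\log\mathbb E_{\nu_0}f. \tag{10}$$

*Choice of a relay.* Let $Q_0$ be the law of the channels conditioned on $\mathcal E$, so that $D(Q_0\|\mu^M)\le b$. On $\mathcal E$, we have $\|A_k\|\le\|H_k\|(\|H_k\|+C\sqrt M)$, so every $S_j$ has a finite second moment. Under $Q_0$, define for $0\le j<M$
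$$Y_j=S_j+\delta W,\qquad u_j=D(\omega_{j+1}\|\mu\mid Y_j),\qquad u_j'=D(\omega_{j+1}\|\mu\mid Y_{j+1}),$$
with $Y_M=S_M+\delta W$. The chain rule gives $\sum_ju_j\le b$.

Given $\omega_{j+1}$, the variables $Y_j$ and $Y_{j+1}$ are translates of each other. Thus $u_j'-u_j=h(Y_{j+1})-h(Y_j)$. Since $\|S_M\|\le\delta$, we have $h(Y_M)-h(Y_0)\le C$. Therefore
$$\sum_j(u_j+u_j')\le2b+C. \tag{11}$$

By compactness, there are $K$ and $d_0>0$, independent of $\epsilon$, such that $\omega_k\in\mathcal C$ and $d_k\le d_0$ imply (9) for $(G_k,H_k,\tilde F_k)$. Let $\Omega_k$ be the event that $\omega_k\in\mathcal C$ and $d_k\le d_0$. If $35\epsilon\gamma\le0.02d_0$, at most $0.04M$ of these events fail at any point of $\mathcal E$. Hence at most $0.08M$ indices have $Q_0(\Omega_k)<1/2$.

By (11), there is $j$ with $M/2\le j<M$ such that
$$Q_0(\Omega_{j+1})\ge\tfrac12,\qquad u_j+u_j'\le C(1+b/M).$$
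Let $Q$ be $Q_0$ conditioned on $\Omega_{j+1}$. Then $D(Q\|\mu^M)\le b+1$. Revealing the indicator of $\Omega_{j+1}$ raises each conditional relative entropy by at most one bit. Under $Q$, the two conditional relative entropies are therefore at most $2(u_j+1)$ and $2(u_j'+1)$. Proposition 7 gives, under $Q$,
$$h(S_j+W)-h(S_j+\delta W)\le L^2\log\delta^{-2}+C(1+b/M). \tag{12}$$

*Splitting the network.* All entropies below refer to $Q$. The chain rule gives
$$b+1\ge D(Q_{\le j}\|\mu^j)+I(\omega_{\le j};\omega_{>j}), \tag{13}$$
where $Q_{\le j}$ is the marginal law of the first $j$ pairs.

Let $q$ be the density of $S_j+W$ under $Q$. Under $\mu^j$ restricted to $\mathcal E_j$, the same variable has density at most $CM^{-n}$. This follows by summing Proposition 6 over a cover by unit balls, weighted by the Gaussian density. Applying (10) to $f=1_{\mathcal E_j}\,q(S_j+W)$ yields
$$D(Q_{\le j}\|\mu^j)\ge n\log M-h(S_j+W)-C. \tag{14}$$
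For the second term of (13), data processing and $\|S_M\|\le\delta$ give
$$\begin{aligned}I(\omega_{\le j};\omega_{>j})&\ge h(S_j+\delta W)-h(S_M+\delta W\mid\omega_{>j})\\&\ge h(S_j+\delta W)+n\log\delta^{-2}-C.\end{aligned} \tag{15}$$
Combining (12)–(15) and substituting $\delta^2=M/\rho$, we obtain
$$b\ge n\log\rho-L^2\log(\rho/M)-C(1+b/M)=B_0-C(1+b/M).$$
If $b\le n\log\rho$, this is the lower bound in (3). If $b>n\log\rho$, that bound is immediate. The proof of Theorem 1 is complete. ∎

## VI. REMARKS ON IMPLEMENTATION AND SCOPE

Firstly, the lower bound also applies to private messages and to interactive exchanges among the relays, provided that the whole transcript has at most $2^B$ possible values. The controller could simply broadcast that transcript. Shared randomness does not help, because its best realization can be fixed in advance.

Secondly, the scheme of Section IV-B needs no codebook search. Each relay solves (4) and rounds $r$ complex numbers. The controller adds the contributions and solves one linear system of order $n$. We have not optimized the additive constant or the thresholds on $M$ and $\rho$, and the theorem makes no claim for networks with only a few relays.

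Thirdly, the assumption of a small loss cannot be removed. If $L>N$, the zero-forcing rule $F_k\propto G_k^\dagger H_k^\dagger$ creates no crosstalk and has finite mean power and noise gain. It is thus within a constant factor of the optimum with no message at all.

Lastly, the theorem does not cover per-relay budgets, a total power that grows with $M$, or a matrix equalizer that removes crosstalk at the destination. For $L<N$ and fixed $M$, it determines the coefficient of $\log\rho$ only to within $O(1/M)$.

## VII. CONCLUSION

We have bounded the shared information needed for near-MMSE relaying in large Rayleigh networks with a fixed total relay power and a scalar-gain receiver. The upper and lower bounds differ by $O(1+M^{-1}\log\rho)$ bits. When $\rho\le M$, the quantized vector of Zhao and Champagne is optimal to within a constant number of bits. When $\rho>M$, lattice rounding saves $\min\{L^2,N^2-1\}\log(\rho/M)$ bits, and, up to the stated error, no scheme saves more.

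## APPENDIX A: PROOF OF PROPOSITION 3

1) Suppose that $\langle Z,A^\circ\rangle$ is almost surely constant. By continuity, it is constant on full-rank pairs. Scaling both channels by $t>0$ scales $A^\circ$ by $t^2$, so the constant is zero.

Write $GG^H=\sum_iu_i\Lambda_i$ and $H^HH=\sum_jv_j\Lambda_j'$, with positive eigenvalues and rank-one spectral projections. Multiplying (4) by $G$ on the left and $H$ on the right gives
$$A^\circ=\sum_{i,j}\frac{u_iv_j}{u_i+\vartheta v_j}\,\Lambda_i\Lambda_j' .$$
Take $u_1=v_1=1$ and let the other eigenvalues tend to zero. Then $\langle Z,\Lambda_1\Lambda_1'\rangle=0$ for any two rank-one orthogonal projections. By linearity, $\langle Z,UV\rangle=0$ for all Hermitian $U,V$.

These products include all Hermitian matrices. The commutators $UV-VU$ span the traceless skew-Hermitian matrices. Since $Z$ is traceless, $Z=0$.

2) For $L<N$, $\det F^\circ$ is a rational function of the real and imaginary parts of the channel entries. If $G$ has orthonormal columns and $H=G^H$, then $F^\circ=\mathbf I/(1+\vartheta)$. The function is thus not identically zero, and its zero set has measure zero. ∎

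## APPENDIX B: PROOF OF PROPOSITION 7

Every matrix added to an element of $\mathcal T$ is first projected by $\Pi$, which we omit from the notation. We write $\lesssim$ for inequality up to an additive term $C(1+\kappa)$.

We introduce auxiliary variables, independent of each other and of everything else. The matrix $U$ is uniform on the ball of radius $1/(4K)$ in $\mathbb C^{L\times L}$. The matrices $V\in\mathbb C^{N\times L}$ and $V_1,\dots,V_N\in\mathbb C^{L\times N}$ have independent $\mathcal{CN}(0,4K^2)$ entries. Finally, $W'$ is a copy of $W$.

For independent $Z_1,Z_2,Z_3$, whenever the two entropies are finite, data processing gives
$$0\le h(Z_1+Z_2+Z_3)-h(Z_1+Z_2)\le I(Z_3;Z_2+Z_3). \tag{16}$$
This is a form of the Kaimanovich–Vershik inequality [12].

*Step 1: Varying one channel.* We prove that
$$h(Y+VH\mid\omega)\lesssim h(Y+GUH\mid\omega), \tag{17}$$
$$h(Y+GV_1\mid\omega)\lesssim h(Y+GUH\mid\omega). \tag{18}$$

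Let $f$ be the conditional density of $Y$ given $H$. It is positive and bounded. Suppressing the dependence on $H$, define
$$f_G(y)=\mathbb E_Uf(y-GUH),\qquad \bar f(y)=\mathbb E_Vf(y-VH),\qquad g(y,G)=\int_{\mathcal D}f(y-GXH)\,dX,$$
where $\mathcal D$ is the set of $L\times L$ matrices with singular values in $[1/(2K),2K]$.

By data processing, the average relative entropy between the law of $Y+GUH$ given $\omega$ and the density $f_G$ is at most $I(G;Y\mid H)\le\kappa$. Thus
$$-\mathbb E\log f_G(Y+GUH)\le h(Y+GUH\mid\omega)+\kappa. \tag{19}$$
If $U'$ is a copy of $U$, then $F-U+U'\in\mathcal D$ by (9). Hence
$$f_G(Y+GUH)=\mathbb E_{U'}f\big(Y'-G(F-U+U')H\big)\le Cg(Y',G). \tag{20}$$

For $X\in\mathcal D$ and $G\sim\mu_G$, the density of $GX$ is at most $C$ times that of $V$. Therefore $\int g(y,G)\,d\mu_G\le C\bar f(y)$. Since $\mu$ is a product law, $D(G\|\mu_G\mid Y',H)\le\kappa$. Applying (10) conditionally on $(Y',H)$ gives
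$$\mathbb E\log g(Y',G)\le\mathbb E\log\bar f(Y')+\kappa+C. \tag{21}$$

The function $v\mapsto\bar f(y+vH)\,e^{\|v\|^2/(4K^2)}$ is a positive mixture of exponentials of linear functions, so its logarithm is convex. Jensen's inequality gives $\mathbb E_V\log\bar f(y+VH)\ge\log\bar f(y)-C$. Since $\bar f$ is a probability density determined by $H$,
$$h(Y+VH\mid\omega)=h(Y'+VH\mid\omega)\le-\mathbb E\log\bar f(Y'+VH)\le-\mathbb E\log\bar f(Y')+C .$$
Together with (19)–(21), this proves (17). Exchanging the roles of $G$ and $H$ proves (18).

*Step 2: Combining several channels.* Let $G_1,\dots,G_N$ be conditionally independent copies of $G$ given $(Y,H)$. Put $\Xi=(H,G_1,\dots,G_N)$, and write $h_\Xi$ for entropy conditional on $\Xi$. The chain rule gives
$$D(\Xi\|\mu_H\times\mu_G^N)+I(\Xi;Y)=D(\Xi\|\mu_H\times\mu_G^N\mid Y)\le N\kappa. \tag{22}$$

Let $T_i=Y+G_iUH$. By (22) and data processing, $h(T_i\mid G_i,H)\le h_\Xi(T_i)+N\kappa$. Thus (18) implies $h_\Xi(Y+G_iV_i)\lesssim h_\Xi(T_i)$.

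Given $\Xi$, both $I(UH;UH+V_i)$ and $I(G_iU;G_iU+V)$ are at most $C$, since these are Gaussian channels with bounded inputs. By (16),
$$h_\Xi(T_i+G_iV_i)\lesssim h_\Xi(Y+G_iV_i)\lesssim h_\Xi(T_i),\qquad h_\Xi(T_i+VH)\lesssim h_\Xi(Y+VH).$$
Another application of (16) gives
$$h_\Xi(Y+VH+G_iV_i)\le h_\Xi(T_i+VH+G_iV_i)\lesssim h_\Xi(T_i+VH)\lesssim h_\Xi(Y+VH).$$
Put $R=\sum_iG_iV_i$. Adding its terms one at a time, and using (16) for each, we obtain
$$h_\Xi(Y+R)\le h_\Xi(Y+VH+R)\lesssim h_\Xi(Y+VH)\le h(Y+VH\mid\omega). \tag{23}$$

*Step 3: Counting dimensions.* Given $\Xi$, the projection of $R$ is Gaussian on $\mathcal T$ with covariance at least $\lambda$ times the identity, where $\lambda$ is the least eigenvalue of $\sum_iG_iG_i^H$.

Under $\mu_G^N$, this eigenvalue is at least the squared least singular value of an $N\times N$ complex Gaussian matrix, which is exponentially distributed [15]. Hence $(1+1/\lambda)^{1/2}$ has a finite mean under $\mu_G^N$. By (10) and (22), $\mathbb E\log(1+1/\lambda)\le2N\kappa+C$ under the actual law. Using (22) and (16),
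$$h(S+W)\le h(Y+W')\lesssim h_\Xi(Y+R+W')\le h_\Xi(Y+R)+n\,\mathbb E\log(1+1/\lambda).$$
With (23) and (17), this gives $h(S+W)\lesssim h(Y+GUH\mid\omega)$.

Finally, given $\omega$, the matrix $GUH$ is bounded and lies in a complex subspace of dimension at most $L^2$. By (16) and the capacity bound for the Gaussian channel,
$$h(Y+GUH\mid\omega)\le h(Y\mid\omega)+I(U;GUH+\delta W\mid\omega)\le h(Y)+L^2\log\delta^{-2}+C .$$
The proposition follows. ∎
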